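\documentclass[aps,twocolumn,floatfix,prl]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\lr}[1]{\left\langle #1 \right\rangle}
\newcommand{\e}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{Fluctuation-dissipation relations for integrate-and-fire neurons\\
from a single Gaussian variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Using the Furutsu-Novikov theorem, Lindner expressed the firing rate
susceptibility of integrate-and-fire neurons with additive Gaussian noise by
spectra of their spontaneous activity. I give an elementary proof that covers
both of his cases: i) the leaky neuron in white noise; ii) the adapting neuron
with any voltage nonlinearity in colored noise. The setting is the original one:
the neuron is determined by its input and initial data, and a steady state with
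finite variances, its spectra, and the susceptibility are assumed to exist. The
proof uses one test signal, whose only effect is to shift one Gaussian number,
the free membrane potential at a fixed instant. A substitution in a
one-dimensional integral then replaces the functional calculus and yields all
frequencies at once.
\end{abstract}
\maketitle

In thermal equilibrium, the link between fluctuations and response has a very
short explanation \cite{Ons31,Kub66}. A force that has acted in the past
multiplies the probability of each state by an exponential of one conjugate
variable. To first order in the force, the change of any average is then its
correlation with that variable. Far from equilibrium a conjugate variable can
still be defined \cite{Aga72}, but it involves the stationary density, which is
rarely known.

A spiking nerve cell is such a nonequilibrium system. Its voltage is reset after
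every spike, slow currents feed its output back to it, and the noise that it
receives is correlated in time \cite{GerKis14}. Nevertheless, Lindner
\cite{Lin22} found exact fluctuation-dissipation relations (FDRs) for
integrate-and-fire (IF) neurons in which the stationary density does not appear.
They have since been extended to refractory periods \cite{PutLin24}, to shot
noise \cite{StuLin24}, and to the response of the voltage \cite{KleLin25}.

The simplest case is the leaky IF model with a signal $s(t)$,
\be
\dot v=-v+\mu+\eta(t)+s(t)-(v_T-v_R)x(t),
\label{eq:LIF}
\ee
where $\eta$ is zero-mean Gaussian noise with
$\lr{\eta(t)\eta(0)}=2D\delta(t)$. The spike train $x(t)=\sum_i\delta(t-t_i)$
marks the arrivals of $v$ at the threshold $v_T$, so that the last term resets
$v$ to $v_R$. Spontaneous activity ($s\equiv0$) is described by the spectra
\be
S_{yz}(\omega)=\int dt\,e^{i\omega t}\cov[y(t),z(0)].
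\label{eq:spectra}
\ee
The response of the firing rate to a weak signal $s=\varepsilon h$ defines the
susceptibility $\chi_x$ through
\be
\lr{x(t)}_\varepsilon=r_0+\varepsilon r_1(t)+o(\varepsilon),
\qquad \tilde r_1=\chi_x\tilde h.
\label{eq:response}
\ee
Here $\tilde h(\omega)=\int dt\,e^{i\omega t}h(t)$, and brackets without an index
will refer to $s\equiv0$. The FDR for this model, Eq.~(7) of \cite{Lin22}, is
\be
2D\,\chi_x=(v_T-v_R)S_{xx}+(1+i\omega)S_{xv}.
\label{eq:FDR-LIF}
\ee
The main result of \cite{Lin22} is its generalization, \e{FDR} below.

Both relations presuppose a setting that is left implicit in \cite{Lin22} and
that we assume throughout:

(A) For $s\equiv0$, noise and neuron are jointly stationary. The state variables,
the drift terms, and the spike counts in bounded intervals have finite variance,
and the spectra exist.

(B) The trajectory is a measurable function of the total input $\eta+s$ and
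possibly of initial data that are independent of noise and signal
\cite{note}.

(C) The susceptibility in \e{response} exists.

\noindent
As usual, spike trains, rates, and white noise are understood through their
integrals over bounded intervals, and Fourier transforms are taken in the sense
of distributions. Identities between spectra hold for almost all $\omega$, hence
at every $\omega$ at which both sides are continuous.

The derivation in \cite{Lin22} sets up differential equations for correlation
functions. The shortest variant known to me uses windowed Fourier transforms
instead \cite{KleLin25}. In both, the response enters through the
Furutsu-Novikov theorem \cite{Fur63,Nov65}, which is quoted and, in
\cite{Lin22}, made plausible by dividing the noise into many weak parts. This
step carries the difficulty. The classical theorem is obtained from a functional
Taylor series and concerns smooth functionals, whereas a spike count is an
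integer that jumps as the input is varied. One can work with path weights instead
\cite{WarAll12}, but for colored noise these call for the inverse of the
covariance kernel \cite{MaeSaf13} or for a Markovian model of the noise
\cite{Sza17}.

Here we show that the equilibrium argument is all that is needed. We make two
choices: i) the conjugate variable is the free membrane potential at time zero,
which is Gaussian and can be read off from voltage and spikes; ii) the signal is
the one that shifts this variable and leaves the rest of the noise alone. This
one signal contains every frequency present in the noise, so no other has to be
considered. We give the argument for \e{LIF} and then observe that it applies
unchanged to the general model.

\emph{Leaky IF model with white noise.--}
Let $k_\tau(t)=\Theta(t)e^{-t/\tau}$, with the Heaviside function $\Theta$, and
put $k=k_1$. A stationary solution of $\dot w=-w/\tau+z$ with finite variance
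equals $k_\tau*z$, because the term $e^{-(t-t_0)/\tau}w(t_0)$ from the initial
value vanishes in mean square as $t_0\to-\infty$. By \e{spectra} and the
convolution theorem,
\be
S_{y,\,k_\tau*z}=\frac{\tau}{1+i\omega\tau}\,S_{yz}.
\label{eq:filter}
\ee
The free membrane potential $u=k*\eta$ is the voltage that the noise would evoke
in a passive membrane. We define the conjugate variable, its variance, and the
test signal by
\be
U=u(0),\quad \sigma^2=\lr{U^2},\quad h(t)=\lr{\eta(t)U}.
\label{eq:probe}
\ee
For white noise, $\sigma^2=D$ and $h(t)=2De^{t}\Theta(-t)$, but these values will
not be used.

The remainder $\eta_\perp=\eta-Uh/\sigma^2$ satisfies
$\lr{\eta_\perp(t)U}=h(t)-h(t)=0$. Since $\eta_\perp$ and $U$ are jointly
Gaussian, they are independent. With the signal $s=\varepsilon h$ the neuron
receives
\be
\eta+\varepsilon h=\eta_\perp+(U+\varepsilon\sigma^2)\,h/\sigma^2 ,
\label{eq:shift}
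\ee
so the signal does nothing but add $\varepsilon\sigma^2$ to $U$.

Let $N$ be the spike count in a bounded interval. Let $m(z)$ be its mean for the
input $\eta_\perp+zh/\sigma^2$, averaged over $\eta_\perp$ and the initial data,
and let $p(z)\propto e^{-z^2/2\sigma^2}$ be the density of $U$. By (B),
\e{shift}, and independence,
\begin{align}
\lr{N}_\varepsilon&=\int dz\,m(z+\varepsilon\sigma^2)\,p(z)\nonumber\\
&=\int dz\,m(z)\,p(z-\varepsilon\sigma^2)
=\big\langle Ne^{\varepsilon U-\varepsilon^2\sigma^2/2}\big\rangle .
\label{eq:weight}
\end{align}
No smoothness of $m$ is required. We may differentiate under the last average:
for $|\varepsilon|\le1$ the derivative is bounded by $N(|U|+\sigma^2)e^{|U|}$,
which has a finite mean by (A) and the Cauchy-Schwarz inequality. At
$\varepsilon=0$ the result is $\lr{NU}$. As the interval was arbitrary and
$\lr{U}=0$,
\be
r_1(t)=\cov[x(t),u(0)].
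\label{eq:regression}
\ee
Thus $\tilde r_1=S_{xu}$, while
$\tilde h=S_{\eta u}=S_{\eta\eta}/(1+i\omega)$ by Eqs.~(\ref{eq:probe}) and
(\ref{eq:filter}). Inserting both into \e{response} gives
\be
\chi_xS_{\eta\eta}=(1+i\omega)S_{xu}.
\label{eq:master}
\ee

It remains to read off $u$. For $s\equiv0$, \e{LIF} says that
$v=k*[\mu+\eta-(v_T-v_R)x]$, that is,
\be
u=v-\mu+(v_T-v_R)\,k*x.
\label{eq:u-LIF}
\ee
By \e{filter}, the right side of \e{master} is therefore
$(1+i\omega)S_{xv}+(v_T-v_R)S_{xx}$. With $S_{\eta\eta}=2D$, this proves
\e{FDR-LIF}.

The two spectra in the FDR thus belong to one variable, the voltage with its
resets undone. Moreover, the test signal is switched off at $t=0$. For $t>0$,
\e{regression} states that the rate relaxes from the prepared state just as its
spontaneous correlation with $U$ decays, which is Onsager's regression rule
\cite{Ons31}.

\emph{Nonlinear IF model with adaptation current and colored noise.--}
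The general model of \cite{Lin22} is
\begin{align}
\dot v&=f(v)-a+\eta(t)+s(t)-(v_T-v_R)x(t),\label{eq:v}\\
\dot a&=-a/\tau_a+\Delta_a x(t).\label{eq:a}
\end{align}
The adaptation current $a$ jumps by $\Delta_a$ at each spike and decays with the
time constant $\tau_a>0$. The function $f$ is restricted only by (A)--(C); it may
be, for instance, that of the exponential IF model. The noise is stationary and
Gaussian, with zero mean and any spectrum $S_{\eta\eta}$ that is not identically
zero. For \e{v} to make sense, its time integral is taken to be a continuous
process. It need not be Markovian or have a finite correlation time.

We keep the definitions in \e{probe}. The integral
$U=\int_{-\infty}^0dt\,e^t\eta(t)$ converges in mean square, because by
stationarity the interval $[-n-1,-n]$ contributes a term with standard deviation
proportional to $e^{-n}$. Its variance
$\sigma^2=\int d\omega\,S_{\eta\eta}/[2\pi(1+\omega^2)]$ is positive. The signal
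$h$ has a continuous time integral, like the noise, and is bounded if the noise
has finite variance. The steps from \e{shift} to \e{master} used neither the
whiteness of the noise nor the form of the dynamics, so \e{master} holds as it
stands.

Only the expression for $u$ changes. For $s\equiv0$, adding $v$ to both sides of
\e{v} gives $v=k*[v+f(v)-a+\eta-(v_T-v_R)x]$, and \e{a} gives
$a=\Delta_ak_{\tau_a}*x$. Hence
\be
u=v+k*\big[(v_T-v_R)x+\Delta_ak_{\tau_a}*x-v-f(v)\big].
\label{eq:u-general}
\ee
We insert this into \e{master} and apply \e{filter}. The two voltage terms
combine to $(1+i\omega)S_{xv}-S_{xv}=i\omega S_{xv}$, and we arrive at
\be
\boxed{\;
\begin{aligned}
\chi_xS_{\eta\eta}={}&\Big(v_T-v_R+
\frac{\Delta_a\tau_a}{1+i\omega\tau_a}\Big)S_{xx}\\
&+i\omega S_{xv}-S_{xf(v)}.
\end{aligned}\;}
\label{eq:FDR}
\ee
This holds for every model of the form (\ref{eq:v}), (\ref{eq:a}) with
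stationary Gaussian noise that satisfies (A)--(C). Division by $S_{\eta\eta}$,
wherever it is nonzero, gives Eq.~(11) of \cite{Lin22} and completes the proof.

Two further statements follow from the same lines. i) \e{weight} is exact for
every $\varepsilon$. Since \e{u-general} expresses $U$ by the spontaneous voltage
and spikes, these determine the response to the test signal at any amplitude.
ii) We may replace $N$ by $v(t)$, provided that (C) holds for the mean voltage.
This turns $\chi_x$ into $\chi_v$ and the first index of each spectrum on the
right of \e{FDR} into $v$, which is the voltage relation of Klett and Lindner
\cite{KleLin25}.

\emph{Conclusions.--}
Under the assumptions (A)--(C), the FDRs of \cite{Lin22} follow from two facts
about Gaussian variables: uncorrelated ones are independent, and shifting a
Gaussian density multiplies it by an exponential. The proof needs no functional
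derivative or series, no path density or inverse covariance, no limit of many
noise sources or small time steps, and no equations of motion for correlation
functions.

The probabilistic ingredients are classical. Splitting off the part of a Gaussian
family that is correlated with one variable is a textbook device for Gaussian
integration by parts \cite{Tal11}. \e{weight} is the Cameron-Martin formula
\cite{CamMar44,Jan97} for one direction, and its derivative is Stein's identity
\cite{Ste81}. Accordingly, \e{regression} is a filtered form of the
Furutsu-Novikov relation for the spike train, obtained here without appeal to
that theorem. Writing the reset as a current is taken from \cite{Lin22} and the
earlier work cited there. What I have added is the observation that one variable
and one signal suffice, and that the free membrane potential is such a variable
for white and colored noise alike.

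Like the original derivation, the argument does not establish the existence of
the steady state for a given $f$. It also depends on the noise being Gaussian.
For shot noise, $\eta_\perp$ and $U$ are still uncorrelated but in general not
independent, and the known relation concerns a modulation of the input rate
instead \cite{StuLin24}.

\begin{thebibliography}{99}

\bibitem{Ons31} L. Onsager, Phys. Rev. \textbf{38}, 2265 (1931).

\bibitem{Kub66} R. Kubo, Rep. Prog. Phys. \textbf{29}, 255 (1966).

\bibitem{Aga72} G. S. Agarwal, Z. Phys. \textbf{252}, 25 (1972).

\bibitem{GerKis14} W. Gerstner, W. M. Kistler, R. Naud, and L. Paninski,
\emph{Neuronal Dynamics} (Cambridge University Press, Cambridge, 2014).

\bibitem{Lin22} B. Lindner, Phys. Rev. Lett. \textbf{129}, 198101 (2022).
Equation numbers refer to the April 2022 version of arXiv:2204.00549, where
$\Delta_a$ is printed as $\Delta$ in Eq.~(11).

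\bibitem{PutLin24} F. Puttkammer and B. Lindner, Biol. Cybern. \textbf{118}, 7
(2024).

\bibitem{StuLin24} J. Stubenrauch and B. Lindner, Phys. Rev. X \textbf{14},
041047 (2024); arXiv:2405.13508.

\bibitem{KleLin25} K. Klett and B. Lindner, Phys. Rev. E \textbf{112}, 044404
(2025); arXiv:2503.07434.

\bibitem{note} One may also define the spontaneous and driven ensembles as limits
of runs started at $t_0\to-\infty$, and require (B) only for each run. Assumption
(B) is used only for \e{weight}, which then holds for each $t_0$. It passes to
the limit if the spontaneous joint law of $(N,U)$ converges and $\lr{N^2}$ stays
bounded. Indeed, by H\"older's inequality $Ne^{\varepsilon U}$ is then bounded in
$L^{3/2}$, hence uniformly integrable.

\bibitem{Fur63} K. Furutsu, J. Res. Natl. Bur. Stand. D \textbf{67}, 303 (1963).

\bibitem{Nov65} E. A. Novikov, Sov. Phys. JETP \textbf{20}, 1290 (1965).

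\bibitem{WarAll12} P. B. Warren and R. J. Allen, Phys. Rev. Lett. \textbf{109},
250601 (2012); arXiv:1207.4691.

\bibitem{MaeSaf13} C. Maes, S. Safaverdi, P. Visco, and F. van Wijland,
Phys. Rev. E \textbf{87}, 022125 (2013).

\bibitem{Sza17} G. Szamel, EPL \textbf{117}, 50010 (2017).

\bibitem{Tal11} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol.~I
(Springer, Berlin, 2011), Appendix~A.

\bibitem{CamMar44} R. H. Cameron and W. T. Martin, Ann. Math. \textbf{45}, 386
(1944).

\bibitem{Jan97} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University
Press, Cambridge, 1997), Chap.~14.

\bibitem{Ste81} C. M. Stein, Ann. Stat. \textbf{9}, 1135 (1981).

\end{thebibliography}

\end{document}
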